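# The Cost of Dynamic Range in Modulo Compressed Sensing with an Amplitude Comparator

Claude

*Autonomous unpublished manuscript*

***Abstract*—A modulo-ADC can be paired with a comparator that reports which measurements were folded. We ask how many Gaussian measurements this device needs to recover an $s$-sparse vector in $\mathbb R^n$ efficiently when the input amplitude is $\gamma\gg1$ times the ADC range. Although exhaustive search needs only $O(s\log n)$ measurements, we find a sharp threshold at $24\sqrt{2\pi}\,R\,\gamma^3s\log n$, where $R$ is an explicit constant with two branches. The result holds when $\gamma^2$ is polynomially smaller than both $s$ and $n/s$. Above the threshold, four hard-thresholding steps recover the signal with vanishing absolute error. Below it, no polynomial estimator of degree $n^{c}$ does asymptotically better than the zero vector. For polynomially large $\gamma$, $\ell_1$ minimization on the unfolded measurements provably misses the threshold.**

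***Index Terms*—Modulo-compressed sensing, side information, iterative hard thresholding, low-degree polynomials, phase transition**

## I. Introduction

A self-reset analog-to-digital converter (ADC) avoids saturation by folding its input into a fixed interval [1]. To recover a sparse vector from its output, a decoder must also determine the integer removed from each measurement. Joseph [2] proposed an iterative hard thresholding (IHT) algorithm for this task, and observed that an amplitude comparator can supply the set $\mathcal I$ of folded measurements. The guarantee in [2] rests on an integer augmented restricted isometry property (RIP), which fails at large amplitudes (see Sec. II). Large amplitudes are the reason to use this ADC, so we ask what they cost when $\mathcal I$ is known.

One might expect a linear cost. At amplitude $\gamma$, a fraction of order $1/\gamma$ of the measurements is unfolded, and compressed sensing needs about $s\log n$ equations. However, the unfolded rows are exactly those that are nearly orthogonal to the signal. We show that this selection makes the cost cubic in $\gamma$.

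Earlier work on folded measurements covers identifiability [3], stability [4], and one-bit side information for bandlimited signals [5]. Without side information, the Gaussian model is a sparse version of continuous learning with errors [6]. Decoding from the in-range measurements was studied in [7] and, for a constant in-range fraction, in [8]. The general theory of [9], applied to our unfolded values, gives the signal direction to constant accuracy from $O(\gamma^3s\log n)$ measurements. Its bound grows to order $\gamma^5s\log n$ at the accuracy $1/\gamma$ needed for unfolding.

On the converse side, low-degree *detection* bounds are known for sparse regression [10] and negative-spike sparse PCA [11], [12]. Statistical query bounds are known for sparse single-index models [13]. Low-degree *estimation* bounds were developed in [14], [15] for additive Gaussian and graph models. None of these results locates the threshold of our problem. Our contributions are as follows:

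- *Algorithm:* We give a four-step variant of IHT that succeeds above an explicit threshold $m^*$, for any fixed sparse signal. For polynomially large $\gamma$, it needs strictly fewer measurements than $\ell_1$ minimization on the unfolded rows.
- *Converse:* We prove that low-degree estimation is impossible below the same $m^*$, including its constant. The estimator may use the folded values in any way.

## II. Modulo Compressed Sensing with a Comparator

Let $x\in\mathbb R^n$ be $s$-sparse, with $\gamma=\|x\|$ and $u=x/\gamma$. We observe $A\in\mathbb R^{m\times n}$ and

$$y=\mathcal M(Ax+w)=Ax+w-v,\qquad \mathcal I=\{i:v_i\ne0\},\tag{1}$$

where $\mathcal M$ reduces each entry modulo 1 to $[-1/2,1/2)$ and $v\in\mathbb Z^m$. The entries of $A$ and $w$ are independent, with laws $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$, respectively. Thus, $\gamma$ is the root mean square amplitude of the noiseless ADC input. The normalization in [2] only rescales $A$ and $x$ by reciprocal factors.

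We fix $\sigma$ and $b\in(0,1)$, and let $n\to\infty$ with

$$n/s=n^{b+o(1)},\quad \gamma^2=n^{\beta+o(1)},\quad\gamma\to\infty,\quad 0\le\beta<\min\{b,1-b\}.\tag{2}$$

Logarithms are natural, and w.h.p. means with probability $1-o(1)$. Constants $c,C>0$ may depend on the fixed parameters. The norm $\|\cdot\|$ of a matrix or tensor is the Frobenius norm.

In this regime, $\|Ax-v\|=\|y-w\|=O(\sqrt m)$ while $\|v\|\sim\gamma\sqrt m$, w.h.p. Any integer augmented restricted isometry constant that covers the true folds is therefore at least $1-O(\gamma^{-2})$, and the guarantee of [2] does not apply.

Our decoder uses the unfolded set $\mathcal U=\mathcal I^c$, of size $N$. It first sets

$$\hat\gamma=\frac{m}{\sqrt{2\pi}N},\qquad \lambda^2=2\log\min\Big\{\frac{\hat\gamma^2n}{s},\Big(\frac{n}{\hat\gamma^2s}\Big)^2\Big\}.\tag{3}$$

It splits $\mathcal U$, in index order, into four batches $(A_k,y_k)$, $k=0,\dots,3$. The last three have $N'=\lfloor N/\log\hat\gamma\rfloor$ rows each. It then computes the unit vectors

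$$u^{(1)}\propto\mathcal H_\lambda\big(A_0^\top y_0/\|y_0\|\big),\tag{4}$$

$$u^{(k+1)}\propto\mathcal P_s\big(u^{(k)}-A_k^\top A_ku^{(k)}/N'\big),\quad k=1,2,3,\tag{5}$$

and returns $\hat x=\hat\gamma u^{(4)}$. Here, $\mathcal H_\lambda$ zeroes the entries of magnitude below $\lambda$, and $\mathcal P_s$ keeps the $s$ entries of largest magnitude.

Step (4) may miss almost all of the support. It only has to produce a correlation with $u$ that is well above $1/\gamma$. Step (5) amplifies this correlation, using the near orthogonality of the unfolded rows to $u$. These steps adapt higher criticism thresholding [16] and the truncated power method [17]. Screening followed by a spectral step also appears in semi-supervised classification [18]. The runtime is $O(m+Nn)$, which is $O(mn/\gamma)$ w.h.p.

## III. Theoretical Guarantees

The threshold is

$$m^*=24\sqrt{2\pi}\,R\,\gamma^3s\log n,\qquad R=\begin{cases}\big(\sqrt{b+\beta}-\sqrt\beta\big)^2,&\beta\le b/3,\\[2pt] (b-\beta)/2,&\beta\ge b/3.\end{cases}\tag{6}$$

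The converse concerns the following class of decoders.

**Definition 1** (Degree-$D$ estimator). *A map $f(A,y,\mathcal I)\in\mathbb R^n$ is a degree-$D$ estimator if each coordinate is a polynomial of degree at most $D$ in the entries of $A$. Its coefficients may be arbitrary measurable functions of $(y,\mathcal I)$.*

Our main results show that the two sides of $m^*$ behave in opposite ways.

**Theorem 1.** *Assume (2), fix $\sigma\ge0$ and $\epsilon>0$, and let $m=\lceil(1+\epsilon)m^*\rceil$. For any $s$-sparse $x$ with $\|x\|=\gamma$, the decoder (3)–(5) satisfies, w.h.p.,*

$$\|\hat x-x\|\le C\sqrt{\log\gamma}/\gamma .$$

**Theorem 2.** *Assume (2), fix $\sigma>0$ and $\epsilon\in(0,1)$, and let $m\le(1-\epsilon)m^*$. Fix $s$ disjoint blocks of $\lfloor n/s\rfloor$ coordinates. Draw $x$ by placing one entry $\pm\gamma/\sqrt s$ in each block, with independent uniform positions and signs. Then there is $c>0$ such that, uniformly over degree-$n^c$ estimators $f$,*

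$$\mathbb E\|f(A,y,\mathcal I)-x\|^2\ge(1-o(1))\gamma^2 .$$

*Proof.* Both proofs are in the appendix. □

Theorem 2 is unconditional. As usual for low-degree bounds [14], it is evidence, and not a proof, that all polynomial-time decoders fail. It allows any use of the folded values, while the decoder of Theorem 1 ignores them.

Next, we show that the standard convex decoder [7], [8] does not reach $m^*$ when $\beta>0$.

**Proposition 1.** *Assume (2), and let $x$ have $s$ nonzero entries, each equal to $\pm\gamma/\sqrt s$. Fix $\epsilon\in(0,1)$ and let $m=\lfloor(1-\epsilon)24\sqrt{2\pi}(b-\beta)\gamma^3s\log n\rfloor$. W.h.p., for every $\varrho\ge0$, every minimizer $\hat x$ of $\|x'\|_1$ subject to $\|A_{\mathcal U}x'-y_{\mathcal U}\|\le\varrho$ satisfies $\|\hat x-x\|\ge\epsilon\gamma/2$.*

*Proof.* Given $(y,\mathcal I)$, the $n-s$ columns of $A_{\mathcal U}$ outside the support are independent standard Gaussian vectors in $\mathbb R^N$. By (8) in the appendix, $n/N=n^{b-\beta+o(1)}$ and $\|y_{\mathcal U}\|^2\sim2(1-\epsilon)(b-\beta)\gamma^2s\log n$.

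We use the $\varepsilon$-net theorem [19]. For $p\le1/2$, with probability at least $1-1/n$, a sample of size $Cp^{-1}(V\log(1/p)+\log n)$ meets every set of measure at least $p$ in a class of VC dimension $V$. Apply it to halfspaces, with $V=N+1$ and $p=N\log^2n/n$. It shows that the convex hull of these columns contains the centered ball of radius $\sqrt{(2(b-\beta)-o(1))\log n}$.

Hence, $y_{\mathcal U}=A_{\mathcal U}x'$ for some $x'$ with $\|x'\|_1\le\sqrt{1-\epsilon+o(1)}\,\gamma\sqrt s$. It follows that $u^\top\hat x\le\|\hat x\|_1/\sqrt s\le(1-\epsilon/2)\gamma$. □

Finally, a standard covering argument shows that the cubic cost is not caused by a lack of information (compare [4]).

**Proposition 2.** *Assume (2) and fix $\epsilon>0$. If $m\ge Cs\log n$, exhaustive search recovers $x$ within error $\epsilon$ w.h.p., without using $\mathcal I$.*

*Proof.* The $s$-sparse vectors of norm at most $n$ have an $\epsilon/2$-net of size $e^{O(s\log n)}$. Over this net, maximize $m^{-1}\sum_i\cos(2\pi(y-Ax')_i)$. The mean of this score is $\exp(-2\pi^2(\sigma^2+\|x-x'\|^2))$, which drops by a constant between distances $\epsilon/2$ and $\epsilon$. Hoeffding's inequality and a union bound finish the proof. □

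## IV. Comparison of the Thresholds

Table I evaluates the constants in (6) and Proposition 1. Its entries are asymptotic values and do not come from simulations.

TABLE I. MEASUREMENTS IN UNITS OF $24\sqrt{2\pi}\gamma^3s\log n$ FOR $s=\sqrt n$

| $\beta$ | 0 | 0.05 | 0.1 | 0.2 | 0.4 |
|---|---|---|---|---|---|
| Threshold $R$ | 0.500 | 0.268 | 0.210 | 0.150 | 0.050 |
| Lower bound for $\ell_1$ | 0.500 | 0.450 | 0.400 | 0.300 | 0.100 |

For $\beta=0$, the threshold is asymptotic to $24\sqrt{2\pi}\gamma^3s\log(n/s)$. For every $\beta>0$, we have $R<b-\beta$. Once $\beta\ge b/3$, the convex decoder needs at least twice as many measurements as ours. When $b>1/2$ and $\beta$ approaches $1-b$, the constant $R$ tends to the Ingster–Donoho–Jin detection boundary [20], [21].

## V. Conclusion

With an amplitude comparator, $24\sqrt{2\pi}R\gamma^3s\log n$ measurements separate accurate recovery by a fast algorithm from the complete failure of low-degree estimators. Our analysis concerns a fixed signal, Gaussian noise, and the regime (2). A uniform guarantee at the same threshold, and a converse for all efficient decoders under a standard hardness assumption, are natural next steps.

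## Appendix

Put $\tau^2=\gamma^2+\sigma^2$, $\eta=\gamma^2/\tau^2$, and $z=(Ax+w)/\tau$. Gaussian conditioning gives the representation

$$A=\sqrt\eta\,zu^\top+G\Sigma^{1/2},\qquad\Sigma=I-\eta uu^\top,\tag{7}$$

where $z$ and $G$ are standard Gaussian, and $z,G,u$ are independent. Here, $\Sigma^{1/2}=I-\chi uu^\top$ with $\chi=1-\sqrt{1-\eta}\le1$. The observation $Y=(y,\mathcal I)$ is a function of $z$, and $z_i=y_i/\tau$ on $\mathcal U$.

Write $m\sim24\sqrt{2\pi}\,r\gamma^3s\log n$ for a constant $r>0$. Each measurement is unfolded with probability $(1+O(\gamma^{-2}))/(\sqrt{2\pi}\gamma)$. Its value then has density $1+o(1)$ on $[-1/2,1/2)$. Since $s\ge\gamma^2$, Chebyshev's inequality gives, w.h.p.,

$$N\sim24r\gamma^2s\log n,\qquad\|y_{\mathcal U}\|^2\sim N/12,\qquad\hat\gamma=\gamma+O(1/\gamma).\tag{8}$$

We also define $h=\min\{\beta,(b-\beta)/2\}$ and $t=b-\beta+2h$. Then $\sqrt R=\sqrt t-\sqrt h$, $h<t<1$, and $\lambda^2\sim2t\log n$.

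### A. Proof of Theorem 1

Here, $r=(1+\epsilon)R$. We condition on a value of $z$ satisfying (8), which makes the four batches independent. All estimates below hold w.h.p.

*Step 1: Screening.* We show that $u^\top u^{(1)}\ge\gamma^{\kappa-1}$ for a constant $\kappa\in(0,1)$. By (7),

$$T:=A_0^\top y_0/\|y_0\|=Mu+g,\qquad M=\sqrt\eta\,\|y_0\|/\tau-\chi u^\top g,$$

with $g$ standard Gaussian. The last three batches contain $o(N)$ rows, so $M\sim\sqrt{2rs\log n}$. Also, $\|g\|_\infty\le2\sqrt{\log n}$.

Let $\zeta=\mathcal H_\lambda(T)$ and $X=\sum_j|\zeta_ju_j|$. If $\zeta_ju_j<0$, then $\lambda\le|\zeta_j|\le|g_j|$. Markov's inequality therefore gives

$$u^\top\zeta\ge X-2\sum_j|u_jg_j|\mathbf 1\{|g_j|\ge\lambda\}\ge X-\sqrt s\,n^{-t+o(1)}.\tag{9}$$

Fix $\delta>0$ with $(1-\delta)r>R$, and let $S=\{j:u_j^2\ge(1-\delta)/s\}$. Sparsity implies $\|u_S\|^2\ge\delta$.

Suppose first that $\beta>0$. Choose $h'\in(0,h)$ with $\sqrt{h'}+\sqrt{(1-\delta)r}>\sqrt t$. We claim that

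$$X\ge\sqrt s\,n^{-h'-o(1)}.\tag{10}$$

Entries with $u_j^2\ge(\log n)/s$ satisfy $|T_j|\ge M|u_j|/2\ge\lambda$. If their total energy is at least $\delta/2$, then $X\ge M\delta/4$, and (10) holds. Otherwise, $|S|\ge\delta s/(2\log n)$. Every $j\in S$ with $\operatorname{sign}(u_j)g_j\ge\sqrt{2h'\log n}$ is retained. The number of such indices is binomial with mean $sn^{-h'-o(1)}$, which diverges because $h'<\beta<1-b$. Each contributes at least $1/\sqrt s$ to $X$, proving (10).

To bound $\|\zeta\|$, note that an index with $|u_j|\le1/(\sqrt s\log n)$ is retained only if $|g_j|\ge\lambda-o(1)$. There are at most $n^{1-t+o(1)}$ such indices, each with $T_j^2=O(\log n)$. All other indices satisfy $|T_j|\le n^{o(1)}\sqrt s|u_j|$. Thus, $\|\zeta\|^2\le n^{o(1)}(n^{1-t}+\sqrt sX)$.

By (9) and (10), $u^\top\zeta\ge X/2$. Consequently,

$$\frac{(u^\top\zeta)^2}{\|\zeta\|^2}\ge n^{-o(1)}\min\{n^{t-b-2h'},n^{-h'}\}\ge n^{-\beta+(h-h')-o(1)},$$

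where we used $t-b=2h-\beta$ and $h\le\beta$. This is the required bound.

Now suppose that $\beta=0$, so that $R=t=b$. For some constant $\delta'>0$, every $j\in S$ has $M|u_j|\ge(1+\delta')\lambda$. Those with $|g_j|\le\delta'\lambda$ are retained and satisfy $|T_j|\ge M|u_j|/(1+\delta')$. By Markov's inequality, their total energy is at least $\delta-o(1)$. Hence, $X\ge cM$.

The support of $u$ contributes $O(M^2)$ to $\|\zeta\|^2$. The other coordinates contribute $O(n\lambda e^{-\lambda^2/2})=O(\lambda s/\gamma^2)=o(M^2)$ in expectation. By (9), $u^\top u^{(1)}\ge c$, which suffices.

*Step 2: Amplification.* Let $u^{(k)}=\rho u+u_\perp$, where $u_\perp\perp u$ and $\rho\ge1/\gamma$. This vector is independent of batch $k$. Put $\Pi=I-uu^\top$. By (7), $A_k=\xi u^\top+G_k\Pi$, where $\xi=A_ku$ is independent of $G_k\Pi$. Since $|z_i|\le1/(2\tau)$ on $\mathcal U$ and $1-\eta=\sigma^2/\tau^2$, we have $\|\xi\|\le C\sqrt{N'}/\gamma$.

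The argument of $\mathcal P_s$ in (5) equals $\rho'u+\Delta$, where

$$\rho'=\rho-\frac{\rho\|\xi\|^2+\xi^\top G_ku_\perp}{N'}\ge\frac\rho2,\qquad \Delta=u_\perp-\frac{\Pi G_k^\top G_ku_\perp}{N'}-\frac{\rho\,\Pi G_k^\top\xi}{N'}.$$

Bernstein's inequality, the Gaussian tail bound, and a union bound give

$$\|\Delta\|_\infty\le C\sqrt{(\log n)/N'}\,\big(\|u_\perp\|+\rho/\gamma\big).$$

Restricting to the union of the old and new supports shows that $\|\mathcal P_s(\rho'u+\Delta)-\rho'u\|\le2\sqrt{2s}\|\Delta\|_\infty$. We normalize and use $N'\ge c\gamma^2s\log n/\log\gamma$ to obtain

$$\|u^{(k+1)}-u\|\le\frac{C\sqrt{\log\gamma}}{\gamma}\Big(\frac1\gamma+\frac{\|u_\perp\|}{\rho}\Big).$$

Starting from $\rho\ge\gamma^{\kappa-1}$, the three successive errors are $O(\gamma^{-\kappa}\sqrt{\log\gamma})$, $o(1/\gamma)$, and $O(\gamma^{-2}\sqrt{\log\gamma})$. Since $\hat\gamma=\gamma+O(1/\gamma)$, the theorem follows. □

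### B. Proof of Theorem 2

We build on the cumulant method of Schramm and Wein [14], with two changes. First, we reveal an auxiliary vector that absorbs the linear information in $A$, which yields the sharp constant. Second, we allow the noise covariance in (7) to depend on the signal.

An estimator can ignore rows, so we may take $m=\lfloor(1-\epsilon)m^*\rfloor$ and $r=(1-\epsilon)R$. Let $\bar z=\mathbb E[z\mid Y]$. For $\alpha$ near zero, define

$$\psi_i(\alpha)=\log\mathbb E[e^{\alpha(z_i-\bar z_i)}\mid Y]-\frac{\alpha^2}2=\sum_{k\ge2}\psi_{ik}\alpha^k.$$

For $i\in\mathcal U$, this equals $-\alpha^2/2$. The first lemma treats the folded rows.

**Lemma 1.** *For $i\in\mathcal I$ and all $k\ge2$, we have $|\bar z_i|\le C/\gamma^2$ and $|\psi_{ik}|\le C/\gamma$.*

*Proof.* Let $\varphi$ be the standard normal density. Given $Y$, the variable $z_i$ takes the values $(y_i+j)/\tau$, $j\in\mathbb Z\setminus\{0\}$, with weights proportional to $\varphi$. Thus, $\mathbb E[e^{\alpha z_i-\alpha^2/2}\mid Y]=\Phi(\alpha)/\Phi(0)$, where Poisson summation gives

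$$\Phi(\alpha)=\frac1\tau\sum_{j\ne0}\varphi\Big(\frac{y_i+j}\tau-\alpha\Big)=\sum_{j\in\mathbb Z}e^{-2\pi^2\tau^2j^2+2\pi\mathrm ij(y_i-\tau\alpha)}-\frac1\tau\varphi\Big(\frac{y_i}\tau-\alpha\Big).$$

On the complex disc $|\alpha|\le1$, the last series is $1+O(e^{-\tau^2})$. Hence, $\log(\Phi(\alpha)/\Phi(0))$ is analytic and $O(1/\gamma)$ there. Cauchy's estimate bounds its coefficients. Finally, $\bar z_i=\Phi'(0)/\Phi(0)=O(\gamma^{-2})$, because $\varphi'(y_i/\tau)=O(1/\tau)$. □

Set $M=\sqrt\eta\|\bar z\|$ and $\nu=\bar z/\|\bar z\|$. By (8) and Lemma 1, $M^2\sim2rs\log n$. Fix $\delta>0$ with $r':=r/(1-\delta)<R$. We realize $G$ as

$$G=\sqrt{1-\delta}\,\nu g^\top+\Gamma G',\qquad\Gamma=\big(I-(1-\delta)\nu\nu^\top\big)^{1/2},$$

where $g$ and $G'$ are standard Gaussian and $g,G',z,u$ are independent. Define

$$T=Mu+\sqrt{1-\delta}\,g,\qquad W=u^\top T-M.$$

Substituting in (7) gives

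$$A':=A-\nu T^\top=\big(\sqrt\eta(z-\bar z)-\chi W\nu\big)u^\top+\Gamma G'\Sigma^{1/2}.\tag{11}$$

Write $u=s^{-1/2}\sum_\ell\theta_\ell$, where $\theta_\ell$ is a signed coordinate vector in block $\ell$. Given $(Y,T)$, the variables $\theta_1,\dots,\theta_s,z_1,\dots,z_m,G'$ are independent, and $W$ is a function of $u$. Let $\pi_\ell$ be the conditional law of $\theta_\ell$, and put $q_\ell=\sum_\theta\pi_\ell(\theta)^2$.

**Lemma 2.** *There is a constant $\kappa\in(0,1-b-\beta)$ such that, w.h.p.,*

$$\frac1s\sum_\ell q_\ell\le q:=n^{-\kappa}/\gamma^2.$$

*Proof.* Condition on $Y$ satisfying (8). Put $\mu=M/\sqrt{(1-\delta)s}$, so that $\mu^2\sim2r'\log n$. The posterior $\pi_\ell(\theta)$ is proportional to

$$\mathcal L(\theta)=\exp\big(\mu\,\theta^\top T/\sqrt{1-\delta}-\mu^2/2\big).$$

The number of zero coordinates of $u$ in block $\ell$ with $g_j\ge\mu$ is binomial with mean $n^{b-r'+o(1)}$, and $r'<b$. Each contributes at least $e^{\mu^2/2}$ to $\sum_\theta\mathcal L(\theta)$. This sum is therefore at least $n^{b-o(1)}$, except with probability $e^{-n^c}$.

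For $\omega\in(0,1]$, we use $\pi_\ell\le\pi_\ell^\omega$ and $\mathbb E\mathcal L(\theta_\ell)^\omega=e^{\mu^2\omega(1+\omega)/2}$ to get

$$\mathbb Eq_\ell=\mathbb E\pi_\ell(\theta_\ell)\le n^{r'\omega(1+\omega)-b\omega+o(1)}.$$

If $\beta>0$, choose $\omega=\sqrt{h/R}\le1$. On both branches of (6), $R\omega(1+\omega)-b\omega=-\beta$. If $\beta=0$, choose $\omega$ so small that $r'(1+\omega)<b$. In either case, $r'\omega(1+\omega)-b\omega<-\beta$. Markov's inequality proves the claim. □

Note that $sq\ge\log^2n$ for large $n$. Since $\mathbb EW^2\le1$, we also have, w.h.p.,

$$\|T\|_\infty+M/\sqrt s\le\log n,\qquad\big|\mathbb E[W\mid Y,T]\big|\le\log n.\tag{12}$$

From now on, fix $(Y,T)$ satisfying (8), (12), and Lemma 2. Expectations and cumulants are conditional on this value. Set

$$D=\lfloor n^{\kappa/40}\rfloor,\qquad\Lambda=6D\log n,\qquad\tilde u=(u,W/\sqrt s)\in\mathbb R^{n+1}.$$

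**Lemma 3.** *For $1\le p\le3D$, the $p$th cumulant tensor $\mathcal C_p$ of $\tilde u$ satisfies $\|\mathcal C_p\|^2\le\Lambda^{2p}qs^{1-p}$.*

*Proof.* We have $\tilde u=s^{-1/2}\sum_\ell\tilde\theta_\ell$, where $\tilde\theta_\ell=(\theta_\ell,W_\ell/\sqrt s)$ and $W_\ell=\theta_\ell^\top T-M/\sqrt s$. By (12), $|W_\ell|\le\log n$, so $\|\tilde\theta_\ell\|^2\le2$. For an independent copy $\tilde\theta_\ell'$ and $j\ge1$,

$$\|\mathbb E\tilde\theta_\ell^{\otimes j}\|^2=\mathbb E\langle\tilde\theta_\ell,\tilde\theta_\ell'\rangle^j\le2^{j-1}\Big(\mathbb P\{\theta_\ell=\pm\theta_\ell'\}+\frac{\log^2n}s\Big)\le2^j(q_\ell+q).$$

The formula for a $p$th cumulant in terms of moments has coefficients of total absolute value at most $p^p$. In each of its terms, apply the last bound to one factor and the trivial bound $2^j$ to the others. The $p$th cumulant of $\tilde\theta_\ell$ thus has squared norm at most $(2p^2)^p(q_\ell+q)$.

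Cumulants add over the independent blocks. Their supports are disjoint, apart from the entry $(n+1,\dots,n+1)$. All other entries therefore contribute at most $2(2p^2)^pqs^{1-p}$ to $\|\mathcal C_p\|^2$.

The remaining entry is the $p$th cumulant of $\sum_\ell W_\ell/s$. For $p=1$, its square is at most $(\log^2n)/s\le q$ by (12). For $p\ge2$, its square is at most $(p\log n)^{2p}s^{2-2p}\le(p\log n)^{2p}qs^{1-p}$. Adding the contributions proves the lemma. □

For $B\in\mathbb R^{m\times n}$ near zero, define

$$K(B)=\frac{\mathbb E[u\,e^{\langle B,A'\rangle}]}{\mathbb E\,e^{\langle B,A'\rangle}}=\sum_{d\ge0}K_d[B^{\otimes d}],\tag{13}$$

where $K_d\in\mathbb R^n\otimes(\mathbb R^{m\times n})^{\otimes d}$ is symmetric in its last $d$ factors.

**Lemma 4.** *For $0\le d\le D$, we have $\|K_d\|\le\sqrt q\,\big(2(3D\Lambda)^3n^{-\kappa/6}\big)^d$.*

*Proof.* For $d=0$, we have $\|\mathbb Eu\|^2\le s^{-1}\sum_\ell q_\ell\le q$. For $d\ge1$, we use (11) to write $\mathbb E[e^{\langle B,A'\rangle}\mid u]=\exp(\|\Gamma B\|^2/2+H)$, where

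$$H=-\chi W\nu^\top Bu+\frac{\eta(1-\delta)}2(\nu^\top Bu)^2+\sum_i\psi_i\big(\sqrt\eta\,(Bu)_i\big).$$

The factor involving $\|\Gamma B\|^2$ cancels in (13). Hence,

$$K(B)=\sum_{J\ge0}\frac1{J!}\operatorname{cum}(u,\underbrace{H,\dots,H}_{J}).\tag{14}$$

Let $p_k=\max\{k,2\}$. The part of $H$ of degree $k$ in $B$ has the form $\langle L_k\tilde u^{\otimes p_k},B^{\otimes k}\rangle$ for a linear map $L_k$. The first term of $H$ gives $\|L_1\|_{\rm op}\le\sqrt s$. For $k\ge2$, the map $L_k$ restricts $\tilde u^{\otimes k}$ to $u^{\otimes k}$ and tensors it with

$$\eta^{k/2}\sum_i\psi_{ik}e_i^{\otimes k}+\mathbf 1\{k=2\}\frac{\eta(1-\delta)}2\nu^{\otimes2},$$

where $e_i$ are the coordinate vectors of $\mathbb R^m$. By Lemma 1, this tensor has squared norm at most $C(1+N+m/\gamma^2)$. Thus, $\|L_k\|_{\rm op}^2\le C\gamma^2s\log n$ for all $k\ge1$. Since $q\le\gamma^2q=n^{-\kappa}$ and $p_k-1\ge k/2$, for large $n$ we obtain

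$$\|L_k\|_{\rm op}^2\,q^{p_k-1}/s\le n^{-\kappa k/3}\quad\text{for all }k\ge1.\tag{15}$$

By (14), $K_d$ is the symmetrization of a sum over the $2^{d-1}$ compositions $d=k_1+\dots+k_J$. Each summand is $1/J!$ times the image of

$$\operatorname{cum}\big(u,\tilde u^{\otimes p_{k_1}},\dots,\tilde u^{\otimes p_{k_J}}\big)\tag{16}$$

under $I\otimes L_{k_1}\otimes\dots\otimes L_{k_J}$. This tensor has $P=1+\sum_ip_{k_i}\le3d$ positions, arranged in $J+1$ groups.

The Leonov–Shiryaev formula [22] writes a cumulant of products as a sum over those partitions of the positions that connect all the groups. Each partition contributes the product of the cumulants of its parts. There are at most $P^P\le(3D)^{3d}$ partitions.

Consider a connecting partition with $V$ parts. Its incidence graph with the groups is connected, with $V+J+1$ vertices and $P$ edges. Hence, $V\le P-J$. By Lemma 3 and $sq\ge1$, its contribution to (16) has squared norm at most

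$$\Lambda^{2P}(sq)^Vs^{-P}\le\Lambda^{2P}(sq)^{P-J}s^{-P}=\Lambda^{2P}q\prod_{i=1}^J\frac{q^{p_{k_i}-1}}s.$$

After the maps $L_{k_i}$ are applied, (15) bounds its norm by $\Lambda^{3d}\sqrt q\,n^{-\kappa d/6}$. We sum over partitions and compositions. Symmetrization does not increase the norm, so the lemma follows. □

We now complete the proof. Let $f$ be a degree-$D$ estimator of $u$. With $(Y,T)$ fixed, it is a polynomial of degree at most $D$ in $A'$. Clearing the denominator in (13) and comparing Taylor coefficients gives

$$\mathbb E\langle u,f\rangle=\sum_{d=0}^D\big\langle K_d,\mathbb E\nabla^df(A')\big\rangle.\tag{17}$$

Given also $(u,z)$, use (11) to regard $f$ as a polynomial $F$ of $G'$. Then $\nabla^dF=(\Gamma\otimes\Sigma^{1/2})^{\otimes d}\nabla^df$. Parseval's identity for Hermite polynomials gives

$$\|\mathbb E_{G'}\nabla^dF\|^2\le d!\,\mathbb E_{G'}\|F\|^2.$$

Since $\sigma>0$, the matrix $\Sigma$ is invertible. We move $(\Gamma^{-1}\otimes\Sigma^{-1/2})^{\otimes d}$ onto $K_d$ and apply the Cauchy–Schwarz inequality over $(u,z)$. Using $\|\Gamma^{-2}\|_{\rm op}=1/\delta$, we get

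$$\big\langle K_d,\mathbb E\nabla^df\big\rangle^2\le d!\,\delta^{-d}\,\big\|\mathbb E(\Sigma^{-1})^{\otimes d}\big\|_{\rm op}\,\|K_d\|^2\,\mathbb E\|f\|^2.\tag{18}$$

The matrix $\Sigma^{-1}=I+(\gamma/\sigma)^2uu^\top$ has a large norm, but averaging over $u$ removes this loss. Indeed, Lemma 3 and $1/s\le q$ give $\|\mathcal C_p\|\le(\Lambda\sqrt q)^p$. Expanding moments in cumulants, we find for $j\le D$ that

$$\|\mathbb E(uu^\top)^{\otimes j}\|_{\rm op}\le\|\mathbb Eu^{\otimes2j}\|\le(4D^2\Lambda^2q)^j.$$

Therefore, for large $n$,

$$\big\|\mathbb E(\Sigma^{-1})^{\otimes d}\big\|_{\rm op}\le\big(1+4D^2\Lambda^2\gamma^2q/\sigma^2\big)^d\le2^d.$$

Combining this bound with (17), (18), and Lemma 4 yields

$$\mathbb E\langle u,f\rangle\le\sqrt{q\,\mathbb E\|f\|^2}\,\sum_{d=0}^D\Big(2\sqrt{2D/\delta}\,(3D\Lambda)^3n^{-\kappa/6}\Big)^d\le2\sqrt{q\,\mathbb E\|f\|^2}.$$

The last step holds because the ratio of the series is $O(D^{13/2}n^{-\kappa/6}\log^3n)=o(1)$. Completing the square gives $\mathbb E\|f-u\|^2\ge1-4q$.

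This bound holds for all $f$ on an event for $(Y,T)$ of probability $1-o(1)$, and $q\to0$. Averaging over $(Y,T)$ and rescaling by $\gamma$ proves the theorem. □

## References

[1] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, 2020.

[2] G. Joseph, "Noise-resilient unlimited sampling and recovery of sparse signals," in *Proc. ICASSP*, 2025.

[3] D. Prasanna, C. Sriram, and C. R. Murthy, "On the identifiability of sparse vectors from modulo compressed sensing measurements," *IEEE Signal Process. Lett.*, vol. 28, 2020.

[4] P. Abdalla, D. Freeman, J. P. G. Ramos, and M. A. Taylor, "On sharp stable recovery from clipped and folded measurements," arXiv:2506.20054, 2025.

[5] N. I. Bernardo, S. B. Shah, and Y. C. Eldar, "Modulo sampling with 1-bit side information: Performance guarantees in the presence of quantization," in *Proc. ISIT*, 2024.

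[6] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," in *Proc. STOC*, 2021.

[7] J. N. Laska, P. T. Boufounos, M. A. Davenport, and R. G. Baraniuk, "Democracy in action: Quantization, saturation, and compressive sensing," *Appl. Comput. Harmon. Anal.*, vol. 31, 2011.

[8] C. Daskalakis, D. Rohatgi, and M. Zampetakis, "Truncated linear regression in high dimensions," arXiv:2007.14539, 2020.

[9] Y. Plan, R. Vershynin, and E. Yudovina, "High-dimensional estimation with geometric constraints," *Inf. Inference*, vol. 6, 2017.

[10] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, "The Franz-Parisi criterion and computational trade-offs in high dimensional statistics," arXiv:2205.09727, 2022.

[11] J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409, 2024.

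[12] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," arXiv:2402.14103, 2024.

[13] S. Chen, B. Wu, M. Lu, Z. Yang, and T. Wang, "Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model," arXiv:2606.15219, 2026.

[14] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, vol. 50, 2022.

[15] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," arXiv:2502.14407, 2025.

[16] D. Donoho and J. Jin, "Higher criticism thresholding: Optimal feature selection when useful features are rare and weak," *Proc. Natl. Acad. Sci.*, vol. 105, 2008.

[17] X.-T. Yuan and T. Zhang, "Truncated power method for sparse eigenvalue problems," *J. Mach. Learn. Res.*, vol. 14, 2013.

[18] E. Azar and B. Nadler, "Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data," in *Proc. NeurIPS*, 2024.

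[19] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[20] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, 1997.

[21] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, 2004.

[22] V. P. Leonov and A. N. Shiryaev, "On a method of calculation of semi-invariants," *Theory Probab. Appl.*, vol. 4, 1959.
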